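# Balanced Coefficients Govern Fair Empirical Risk Minimization Beyond Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparameterized classifier can look fair on its training set and remain unfair on new data. Mai & Loubes (2026) explained this by expressing test scores through representer coefficients. Their theorem requires a smooth, strictly convex loss, two linear constraints, and two groups with the same noise. We show that their formula for the mean scores needs none of these conditions. It holds at every near-global minimizer of an arbitrary ridge-penalized function of the training scores, which may be non-convex, discontinuous and non-separable. We allow any fixed number of groups, group-specific noise laws, and any bounded moment above the second. For convex objectives we also obtain the Gaussian limit and its variance. As a result, balanced coefficients characterize parity of mean test scores whatever loss or constraint is used, and no choice of objective avoids bias overcompensation. We also give a tuning-free way to obtain balanced coefficients.

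## 1. Introduction

A common way to reduce algorithmic bias is to add a fairness requirement to empirical risk minimization (ERM). This presumes that parity on the training set carries over to new individuals. With more parameters than samples it often does not. Large models exploit spurious correlations (Sagawa et al., 2020), and fairness penalties lose their effect (Veldanda et al., 2023).

Mai & Loubes (2026) analyzed this failure for the convex relaxation of Donini et al. (2018). Most fairness requirements, however, are not convex. Examples are equal error rates, equal score distributions, and the kernel penalty of MinDiff (Prost et al., 2019). We ask whether their findings come from the relaxation or hold for in-processing in general.

### 1.1. Fair ERM Beyond Convex Surrogates

Theorem 4.4 of Mai & Loubes makes three assertions about each cell $(y,s)$ defined by a label and a sensitive attribute.

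1. The mean test score is an explicit linear function of the cell averages of the representer coefficients $\hat\alpha_i$.
2. The test score is asymptotically Gaussian, with an explicit variance.
3. Training scores, shifted by $-\kappa\hat\alpha_i$, follow the law of the test score.

Their fairness conclusions rest on the first assertion and on the cell averages of the third. Their proof uses leave-one-out expansions, which need a smooth problem with a stable solution. A non-convex problem may have many distant near-minimizers, so another argument is required.

### 1.2. Our Contributions

- We prove the first assertion, and the cell averages of the third, for **arbitrary objectives** (Theorem 4.4(a)). We prove the second for **all convex objectives** (Theorem 4.4(b)). Both results allow several groups, general mean patterns and group-specific noise, and they weaken the fourth-moment assumption.
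- Balanced coefficients are equivalent to parity of mean test scores for every objective. Under group-specific variances they remain necessary for equalized odds but are no longer sufficient, and we identify the missing condition for convex objectives (Corollary 5.1). Mai & Loubes left this case and the multi-group case open.
- For every objective, the test gap between two groups is a positive combination of the training gaps and of the data bias times the test margin (Theorem 5.2). Even matching the entire training score distributions therefore fails.
- Group offsets used only during training give a fair and informative classifier without tuning (Theorem 6.1).

We do not extend the third assertion beyond cell averages, and we claim no Gaussian limit without convexity.

## 2. Related Work

**Fair ERM under overparameterization.** Wald et al. (2022) showed in a Gaussian model that interpolation can rule out invariance. Kini et al. (2021) computed fairness trade-offs for group-sensitive max-margin classifiers. The closest work is Mai & Loubes (2026). The form of Eqs. (4)–(6), the balance criterion and the idea of overcompensation are theirs.

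**Precise analyses of ERM.** Convex ERM on mixtures is well understood for Gaussian data (Loureiro et al., 2021) and for several non-Gaussian models (Dandi et al., 2023; Mai & Liao, 2024; Yaakoubi et al., 2026). Zhang et al. (2026) allow non-separable convex penalties, with smooth separable losses and data satisfying a Poincaré inequality. Non-convex results include universality of the training error when feature projections are approximately Gaussian (Montanari & Saeed, 2022), asymptotics of generalized linear models with Gaussian design (Vilucchio et al., 2025), and the dynamics of first-order methods (Han, 2024). To our knowledge, none of these describes the minimizers of an arbitrary function of the scores.

**Proof techniques.** We replace only finitely many row and column margins of the noise matrix by independent variables, and keep the rest non-Gaussian. The coupling by ranks that does this is in the spirit of Hájek (1961). Isolating a low-dimensional signal is standard in Gaussian analyses (Thrampoulidis et al., 2018). We also use the undetectability of weak spikes (Onatski et al., 2013; Perry et al., 2018) and, in the convex case, a block version of the leave-one-feature-out method (El Karoui et al., 2013).

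## 3. Problem Setup

### 3.1. Fair ERM with an Arbitrary Objective

Let $Z=[z_1,\dots,z_n]\in\mathbb R^{p\times n}$ contain the training features. Sample $i$ belongs to a cell $c_i=(y_i,s_i)$, and there are $k$ cells. We condition on the $c_i$ throughout. The classifier $z\mapsto\hat\beta^\top z+\hat b$ is trained by minimizing

$$\mathcal L(\beta)=F(Z^\top\beta)+\tfrac12\|\beta\|^2,\qquad F:\mathbb R^n\to[0,\infty]. \tag{1}$$

A training criterion $\Psi$ with ridge parameter $\lambda$ and a free offset corresponds to $F(f)=\lambda^{-1}\inf_b\Psi(f+b\mathbf 1)$. Constraints are encoded by the value $+\infty$.

### 3.2. Representer Coefficients

Projecting $\beta$ on the span of the data preserves the scores and does not increase the norm. We may therefore take $\hat\beta=Z\hat\alpha/n$, with or without convexity. In cell $c$, of size $n_c$, we write $\bar\alpha_c$ for the average coefficient and $\bar f_c$ for the average of $\hat\beta^\top z_i+\hat b$.

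### 3.3. Data Model with Group-Specific Noise

A training or test point in cell $c$ has features $z=\mu_c+e$. The noise $e$ has independent centered entries, whose laws may depend on the coordinate and on the cell. Its covariance is $\Sigma_c=\operatorname{diag}(\sigma_{lc})_{l\le p}$. Given the training set, the test score equals $\eta_c+\hat\beta^\top e$, where $\eta_c=\hat\beta^\top\mu_c+\hat b$.

Sections 5 and 6 specialize to spurious features:

$$\mu_{ys}=y\mu+m_s,\qquad y\in\{0,1\}. \tag{2}$$

Here the support of $\mu$ is disjoint from those of the $m_s$. For a constant $C_0$, we require $\|\mu\|\ge1/C_0$, and $\|\sum_sw_sm_s\|\ge\|w\|/C_0$ whenever $\sum_sw_s=0$. With two groups, $m_0=0$ and common noise, this is the model of Mai & Loubes.

## 4. Sharp Characterization for Arbitrary Objectives

We fix $k$, $C_0$ and $q>2$, and let $n\to\infty$.

**Assumption 4.1** (Training data)**.** The $z_i$ are independent and follow Section 3.3. Every noise entry has variance at least $1/C_0$ and $q$-th absolute moment at most $C_0$.

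**Assumption 4.2** (Overparameterized regime)**.** We have $1+1/C_0\le p/n\le C_0$, $n_c\ge n/C_0$ and $\|\mu_c\|_\infty\le C_0/\sqrt n$.

**Assumption 4.3** (Objective)**.** The function $F$ does not depend on the features, and $F(f^0)\le C_0$ for some $f^0$ with $\|f^0\|\le C_0\sqrt n$.

Assumption 4.3 imposes no regularity. With a fixed ridge parameter, it covers any finite nonnegative loss under any constraints that constant scores satisfy. This includes the zero-one loss, equality of error rates and equality of score distributions. It also covers MinDiff, worst-group risk and hard-margin classification.

**Theorem 4.4** (Scores under an arbitrary objective)**.** *Let Assumptions 4.1–4.3 hold, and let $\hat\beta=Z\hat\alpha/n$ satisfy $\mathcal L(\hat\beta)\le\inf\mathcal L+o_P(1)$. Put $\bar\mu=\sum_c\frac{n_c}n\bar\alpha_c\mu_c$.*

*(a) There are a constant $C$, a positive sequence $\tau_n\to0$ and a random $\nu\in[-C,C]^k$ with the following properties. The diagonal matrix*

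$$Q_{ll}=1\Big/\max\Big\{\tau_n,\ 1+\sum_c\nu_c\sigma_{lc}\Big\} \tag{3}$$

*satisfies $\operatorname{Tr}Q\le Cp$ with probability tending to one. In every cell,*

$$\eta_c=\hat b+\mu_c^\top Q\bar\mu+o_P(1), \tag{4}$$

$$\bar f_c=\eta_c+\kappa_c\bar\alpha_c+o_P(1),\qquad\kappa_c=\tfrac1n\operatorname{Tr}Q\Sigma_c. \tag{5}$$

*(b) If $F$ is convex, one can take $\nu\ge0$, so that $Q=(I+\sum_c\nu_c\Sigma_c)^{-1}$. Moreover, the conditional law of the test score in cell $c$ is within $o_P(1)$ of $\mathcal N(\eta_c,v_c)$ in 1-Wasserstein distance, where*

$$v_c=\bar\mu^\top Q\Sigma_cQ\bar\mu+\frac1{n^2}\sum_{i=1}^n\hat\alpha_i^2\operatorname{Tr}(\Sigma_cQ\Sigma_{c_i}Q). \tag{6}$$

When the covariances coincide, $Q$ depends on the single scalar $\sum_c\nu_c$, and Eqs. (4)–(6) reduce to the formulas of Mai & Loubes. Without convexity, $\nu$ need not be nonnegative. The proof shows that the floor $\tau_n$ is nevertheless active on only $o(p)$ coordinates.

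## 5. Consequences

In this section we assume Eq. (2), the conditions of Theorem 4.4, and a free offset, meaning $F(f+b\mathbf 1)=F(f)$. We say that *equalized odds* holds if, for each label, the test score laws of all groups are within $o_P(1)$ in 1-Wasserstein distance.

### 5.1. Balanced Coefficients as a General Criterion

Let $A_s=\frac1n\sum_{i:s_i=s}\hat\alpha_i$. The coefficients are *balanced* if every $A_s$ is $o_P(1)$. Since $Q$ is diagonal, it does not mix causal and spurious features, so the group gaps in Eq. (4) are controlled by the $A_s$.

**Corollary 5.1** (Criterion for equalized odds)**.** *For every objective,*

$$C^{-1}\max_s|A_s|-o_P(1)\le\max_{y,s,s'}|\eta_{ys}-\eta_{ys'}|\le C\max_s|A_s|+o_P(1). \tag{7}$$

*If the noise law does not depend on $s$, equalized odds holds if and only if the coefficients are balanced. For group-specific noise and convex $F$, it holds if and only if the coefficients are balanced and $v_{ys}-v_{ys'}=o_P(1)$ for all $y,s,s'$.*

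The variance condition is not redundant. If $\Sigma_{y1}\succeq\Sigma_{y0}+I/C$, it forces $\hat\beta\to0$.

### 5.2. No Objective Avoids Overcompensation

Consider two groups, and define:

- the test gap $D=\eta_{y1}-\eta_{y0}$, which does not depend on $y$;
- the test margin $\Gamma=\eta_{1s}-\eta_{0s}$, which does not depend on $s$;
- the training gaps $\Delta_y=\bar f_{y1}-\bar f_{y0}$;
- the data bias $\gamma=\widehat P(y=1|s=1)-\widehat P(y=1|s=0)$.

**Theorem 5.2** (From training gaps to the test gap)**.** *Suppose that $\Sigma_{ys}$ depends only on $s$. For every objective there are random weights $w_0,w_1,w_2\in[1/C,C]$ such that*

$$D=w_0\Delta_0+w_1\Delta_1+w_2\gamma\Gamma+o_P(1). \tag{8}$$

Suppose that $\gamma$ and $\Gamma$ are positive and bounded away from zero. Any constraint that implies $\Delta_0=\Delta_1=0$ leaves a test gap of order one in favor of the advantaged group. Conversely, fairness requires a training gap that is negative and bounded away from zero.

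## 6. Further Discussion: Can Balance Be Obtained Without Tuning?

Mai & Loubes search over compensation levels to reach balance. Their Theorem 6.1 shows that imposing balance as a constraint on $\hat\alpha$ fails. This is consistent with Corollary 5.1. Written in terms of scores, that constraint involves $(Z^\top Z)^{-1}$ and so violates Assumption 4.3.

Balance can instead be made an optimality condition. We train with one offset per group,

$$\min_{\beta,(b_s)}\ \frac1n\sum_{i=1}^n\ell(\beta^\top z_i+b_{s_i},y_i)+\frac\lambda2\|\beta\|^2, \tag{9}$$

and predict with a single common offset. Using a protected attribute in training and removing it for prediction is an established idea (Pope & Sydnor, 2011). Theorem 4.4 shows that it survives overparameterization.

**Theorem 6.1** (Fairness from group offsets)**.** *Assume Eq. (2) and Assumptions 4.1 and 4.2. Fix $\lambda>0$ and any finite loss $\ell\ge0$. Every solution $\hat\beta=Z\hat\alpha/n$ of Eq. (9) that is optimal up to $o_P(1)$ has balanced coefficients. It therefore satisfies equalized odds when the noise law does not depend on $s$. For the logistic loss, the minimizer also has $\Gamma\ge1/C$ with probability tending to one.*

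## 7. Concluding Remarks

In this data model, the link between representer coefficients and mean test scores depends on the ridge penalty and on optimality, and on no property of the loss or of the constraints. Replacing a convex surrogate by exact equality of training score distributions therefore does not repair fair ERM.

Our results are asymptotic and use the independence of the noise coordinates. They concern near-global minimizers, and say nothing about poor local minima. Convergence rates, correlated features and the full law of the training scores remain open in this generality.

## References

Bandeira, van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

Boucheron, Lugosi, Massart. *Concentration Inequalities*. Oxford University Press, 2013.

Dabagia, Fernandez. The smallest singular value of inhomogenous random rectangular matrices. arXiv:2408.14389, 2024.

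Dandi, Stephan, Krzakala, Loureiro, Zdeborová. Universality laws for Gaussian mixtures in generalized linear models. arXiv:2302.08933, 2023.

Donini, Oneto, Ben-David, Shawe-Taylor, Pontil. Empirical risk minimization under fairness constraints. *NeurIPS*, 2018.

El Karoui, Bean, Bickel, Lim, Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.

Hájek. Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.*, 1961.

Han. Entrywise dynamics and universality of general first order methods. arXiv:2406.19061, 2024.

Kini, Paraskevas, Oymak, Thrampoulidis. Label-imbalanced and group-sensitive classification under overparameterization. arXiv:2103.01550, 2021.

Loureiro et al. Learning Gaussian mixtures with generalised linear models. arXiv:2106.03791, 2021.

Mai, Liao. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. arXiv:2410.05609, 2024.

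Mai, Loubes. Correcting overparameterization effects in fair empirical risk minimization. *ICML*, 2026.

Montanari, Saeed. Universality of empirical risk minimization. *COLT*, 2022.

Onatski, Moreira, Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.*, 2013.

Perry, Wein, Bandeira, Moitra. Optimality and sub-optimality of PCA I. *Ann. Statist.*, 2018.

Pope, Sydnor. Implementing anti-discrimination policies in statistical profiling models. *AEJ: Economic Policy*, 2011.

Prost et al. Toward a better trade-off between performance and fairness with kernel-based distribution matching. Preprint, 2019.

Sagawa, Raghunathan, Koh, Liang. An investigation of why overparameterization exacerbates spurious correlations. *ICML*, 2020.

Thrampoulidis, Abbasi, Hassibi. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inf. Theory*, 2018.

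Veldanda et al. Fairness via in-processing in the over-parameterized regime. *TMLR*, 2023.

Vilucchio et al. Asymptotics of non-convex generalized linear models in high dimensions. Preprint, 2025.

Wald, Yona, Shalit, Carmon. Malign overfitting: interpolation can provably preclude invariance. arXiv:2211.15724, 2022.

Yaakoubi, Louart, Tiomoko, Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146, 2026.

Zhang, Louart, Tiomoko, Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754, 2026.

# A. Proofs

**Notations.** The proof of Theorem 4.4 uses a small parameter $\delta$. Constants $C$ may change from line to line but depend on neither $n$ nor $\delta$. The symbols $o$ and $o_P$, and "w.h.p.", refer to $n\to\infty$ at fixed $\delta$. They are uniform in $F$.

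Let $J\in\{0,1\}^{n\times k}$ contain the cell indicators, let $P$ project on its span, and put $P^\perp=I-P$. The columns of $M$ and $\hat M$ are the population and sample cell means. Put $a=J^\top\hat\alpha/n$, so that $\bar\mu=Ma$. A subscript $\mathcal T$ restricts to a set of rows.

Besides classical inequalities, we use three results.

- **(T1)** If a $p\times n$ matrix $X$ has independent centered entries bounded by $B$, with variances at most $\sigma^2$, then $\mathbb P(\|X\|\ge C\sigma\sqrt{p+n}+t)\le(p+n)e^{-t^2/(CB^2)}$ (Bandeira & van Handel, 2016).
- **(T2)** Suppose that the entries of $X$ are independent and centered, with variances bounded below and bounded $q$-th moments, and that $1+1/C\le p/n\le C$. Then $s_{\min}(X)\ge\sqrt n/C'$ w.h.p. (Dabagia & Fernandez, 2024, Lemma 3.1 and Theorem 7).
- **(T3)** Let $Y$ be a function of independent variables, and let $Y_j$ be its supremum over the $j$-th one. If $\sum_j(Y_j-Y)^2\le v$, then $\operatorname{Var}Y\le v$ and $\mathbb P(Y\le\mathbb EY-t)\le e^{-t^2/(2v)}$ (Boucheron et al., 2013, Theorems 3.1 and 6.7).

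## A.1. Two Lemmas

The first lemma says that sample means are independent of residuals, up to a small error in operator norm.

**Lemma A.1.** *Let $E$ have both dimensions of order $n$ and independent, uniformly bounded entries. Fix a bounded number of disjoint blocks of columns, each of size of order $n$. Suppose that in each row the entries of a block are identically distributed. Let $P$ project on the span of the block indicators. Then there is a copy $E'$ of $E$, independent of $EP$, such that*

$$\|(E-E')P^\perp\|=o_P(\sqrt n).$$

*This remains true, with $E'$ keeping the original law, if each row of $E$ is reweighted by a bounded density that depends only on its block sums.*

*Proof.* In each row and block, generate $E$ by applying a uniform permutation to a sorted sample. Generate $E'$ by applying the same permutation to an independent sorted sample. Outside the blocks, set $E'=E$. The matrix $EP$ depends only on the first sorted samples, so it is independent of $E'$.

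The $\ell^1$ distance between two sorted samples of size $N$ equals $N$ times the $L^1$ distance between their empirical distribution functions. By boundedness and the Dvoretzky–Kiefer–Wolfowitz inequality, every row of $E-E'$ has squared norm at most $n^{2/3}$ w.h.p.

Condition on the sorted samples. The rows of $(E-E')P^\perp$ are then independent and centered. By exchangeability within blocks, their covariances have norm $O(n^{-1/3})$. The matrix Chernoff inequality gives $\|(E-E')P^\perp\|^2=O_P(n^{2/3}\log n)$.

Reweighting leaves the permutations uniform and independent of the sorted samples. It multiplies the failure probability of each row by at most a constant. ∎

**Lemma A.2.** *Let $E$ have independent entries bounded by $B$, and let $F$ be $L/\sqrt n$-Lipschitz. For a deterministic affine map $u$, let $Y$ be the minimum of $F(u(\beta)+P^\perp E^\top\beta)+\frac12\|\beta\|^2$ over a deterministic compact set of bounded radius. Then $Y-\mathbb EY=o_P(1)$. For each fixed $t>0$, $\mathbb P(Y\le\mathbb EY-t)$ is exponentially small in $n$.*

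*Proof.* Replace $F(f)$ by $\min_{f'}\{F(f')+A\|f-f'\|^2/n\}$. This changes $Y$ by at most $L^2/(4A)$. At a minimizer, the residual $r=f-f'$ satisfies $\|r\|\le L\sqrt n/A$.

Keep $(\beta,f')$ fixed and change the entry $(l,i)$ of $E$. The objective rises by at most

$$\tfrac An\big(4B|\beta_l|\,|(P^\perp r)_i|+4B^2\beta_l^2\big).$$

The squares of these bounds sum to $O(1/n)$. Apply (T3), with $A$ large in terms of $t$. ∎

## A.2. Proof of Theorem 4.4(a)

**Step 1: reduction to bounded noise and a Lipschitz objective.** Call a row *exceptional* if one of its noise entries exceeds $\sqrt n/\log n$ in absolute value. Each row is exceptional with probability $o(1)$. The inequalities of Rosenthal and Hölder give

$$\sum_l\ \sup_{\|\alpha\|\le C\sqrt n}\mathbb E\big[(Z\alpha/n)_l^2\,\mathbf 1\{l\text{ exceptional}\}\big]=o(1). \tag{10}$$

Hence the exceptional set $\mathcal T$ has size $o_P(p)$, and $\|M_{\mathcal T}\|+\|\hat M_{\mathcal T}\|=o_P(1)$.

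Condition on $\mathcal T$ and on its rows. Absorb them into the objective by replacing $F$ with

$$f\mapsto\inf_b\{F(f+Z_{\mathcal T}^\top b)+\tfrac12\|b\|^2\}.$$

This preserves Assumption 4.3, convexity, near-optimality and $\hat\alpha$. We show below that $\|\hat\beta\|\le C$. Our matrix $Q$ will be bounded at fixed $\delta$, so these rows contribute $o_P(1)$ to Eqs. (4) and (5). We now drop them.

The remaining noise entries are independent, are bounded by $\sqrt n/\log n$, and have means $o(n^{-1/2})$. The laws allowed by Assumption 4.1 form a compact set in the 2-Wasserstein distance $W_2$. This set has a finite $\delta$-net of centered, compactly supported laws that obey the same moment bounds up to constants.

Couple each entry to a variable with a law from the net. By (T1), the resulting matrix $Z^b=MJ^\top+E$ satisfies $\|Z-Z^b\|\le C\delta\sqrt n$ and $\|Z^b\|\le C\sqrt n$ w.h.p. Until further notice, $\Sigma_c$ and $\hat M$ refer to $Z^b$. They differ from the originals by at most $C\delta$ in norm.

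By Lemma A.1,

$$Z^b=\hat MJ^\top+E'P^\perp+o_P(\sqrt n),$$

with $E'$ independent of $\hat M$. Let $N$ project on the orthogonal complement of the columns of $E'$. Chebyshev's inequality gives

$$\hat M^\top N\hat M=M^\top NM+\operatorname{diag}(\operatorname{Tr}N\Sigma_c/n_c)+o_P(1)\succeq I/C.$$

For a unit vector $x$, it follows that $\|Z^bx\|/\sqrt n\ge\|Px\|/C-o_P(1)$. By (T2), also $\|Z^bx\|/\sqrt n\ge\|P^\perp x\|/C-C\|Px\|-o_P(1)$. So for small $\delta$, w.h.p.,

$$s_{\min}(Z),\ s_{\min}(Z^b)\ge\sqrt n/C. \tag{11}$$

Interpolating $f^0$ now gives $\inf\mathcal L\le C$. Hence $\|\hat\beta\|\le C$ and $\|\hat\alpha\|\le C\sqrt n$.

Finally, replace $F(f)$ by $\inf_{f'}\{F(f')+L\|f-f'\|/\sqrt n\}$. By Eq. (11), moving the scores of a bounded $\beta$ by $d\sqrt n$, with $d\le C$, raises the ridge term by at most $Cd$. For a large constant $L$, the optimal value is therefore unchanged and $\hat\beta$ remains near-optimal. From now on $F$ is nonnegative and $C/\sqrt n$-Lipschitz, with $F(0)\le C$.

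**Step 2: Gaussian margins.** Since $E$ has bounded entries and variances at most $C$, we have $\frac1p\sum_l|\sqrt n\hat M_{lc}|^8\le C$ w.h.p. By Hölder's inequality,

$$\|M_{\mathcal T}\|^2+\|\hat M_{\mathcal T}\|^2\le C(|\mathcal T|/p)^{3/4}\quad\text{for every set }\mathcal T. \tag{12}$$

Condition on $\hat M$. Group the rows with $\max_c|\sqrt n\hat M_{lc}|\le1/\delta$ according to their $k$ noise laws and to the entries of $\sqrt nM$ and $\sqrt n\hat M$, rounded to multiples of $\delta$. Discard small groups, and at most one further row from each group. This leaves a bounded number of *bins*, of even sizes of order $p$, which cover all but $C\delta^3p$ rows.

Let $\mathcal X$ be the span of the bin indicators, and let $\Pi$ project on it. Then $\Sigma_c\mathcal X\subset\mathcal X$ and $\|\Pi^\perp M\|+\|\Pi^\perp\hat M\|\le C\delta$. Put $M^\circ=\Pi\hat M$, and

$$Y=\min_\beta\{F(JM^{\circ\top}\beta+P^\perp E'^\top\beta)+\tfrac12\|\beta\|^2\}.$$

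Apply Lemma A.1 to $E'^\top$, with the bins as blocks. Then couple the bin sums to Gaussians, using the central limit theorem in $W_2$. This gives

$$E'=\Pi^\perp E''+G+o_P(\sqrt n).$$

Here $E''$ is a copy of $E'$, and $G$ is independent of it, with independent columns $\mathcal N(0,\Pi\Sigma_{c_i}\Pi)$. Set

$$W=\Pi^\perp E''P^\perp,\qquad Z^*=M^\circ J^\top+GP^\perp+W.$$

Then $\|Z-Z^*\|\le C\delta\sqrt n$ w.h.p.

Let $x$ minimize $\|Wx\|$ over unit vectors in the range of $P^\perp$. It is independent of $G$, so $\|Gx\|=O_P(1)$. Applying (T2) to $E'$ shows that the event $\mathcal E=\{\|Wx\|\ge\sqrt n/C\}$ holds w.h.p.

**Step 3: the value depends on the signal through means and variances.** For $u\in\mathbb R^k$ and $w\in\mathbb R^n$, define

$$V(u,w)=\min_{\psi\perp\mathcal X}\{F(Ju+P^\perp w+W^\top\psi)+\tfrac12\|\psi\|^2\}.$$

On $\mathcal E$, parametrize this minimum by $P^\perp w+W^\top\psi$. This shows that $V(u,\cdot)$ is an infimum of quadratics with Hessians of norm at most $C/n$.

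Let the $g_c$ be independent standard Gaussian vectors supported on the cells, and put

$$\Phi(u,t)=\mathbb E\Big[V\Big(u,\sum_ct_cg_c\Big)\,\Big|\,\mathcal E\Big].$$

The function $\Phi$ is $C$-Lipschitz and even in each $t_c$. Moreover, $C_1\|t\|^2-\Phi(u,t)$ is convex in $t$ for a constant $C_1>0$.

For $\theta\in\mathcal X$, the vector $G^\top\theta$ has the law of $\sum_ct_c(\theta)g_c$, where $t_c(\theta)=\|\Sigma_c^{1/2}\theta\|$. Lemma A.2, Gaussian concentration and a finite net give

$$V(u,G^\top\theta)=\Phi(u,t(\theta))+o_P(1) \tag{13}$$

uniformly on bounded subsets of $\mathbb R^k\times\mathcal X$.

The vector $\beta^*=Z^*\hat\alpha/n$ is within $C\delta$ of $\hat\beta$, and is $C\delta$-optimal for the data $Z^*$. Decompose it as $\theta+\psi$, where

$$\psi=W\hat\alpha/n,\qquad\theta=M^\circ a-h,\qquad h=-GP^\perp\hat\alpha/n\in\mathcal X.$$

Put $u=M^{\circ\top}\theta$, $t=t(\theta)$ and $\varphi=\Phi(u,\cdot)$. Then $\psi$ is $C\delta$-optimal in $V(u,G^\top\theta)$. By Eq. (13) and Lemma A.2, w.h.p.,

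$$\tfrac12\|\theta\|^2+\varphi(t)\le\mathbb EY+C\delta. \tag{14}$$

Given $\theta'\in\mathcal X$, choose $\psi_1\perp\mathcal X$ with $W^\top\psi_1=P^\perp G^\top(\theta-\theta')$ and $\|\psi_1\|\le C\|\theta'-\theta\|$. Then $\psi^\top\psi_1=h^\top(\theta'-\theta)$. Use $\psi+\psi_1$ as a competitor in $V(u,G^\top\theta')$. For $\|\theta'-\theta\|\le1$, this gives

$$\varphi(t(\theta'))\le\varphi(t)+h^\top(\theta'-\theta)+C\|\theta'-\theta\|^2+C\delta. \tag{15}$$

**Step 4: an undetectable spike cannot lower the value.** Fix a nonempty union $\mathcal T$ of bins and a cell $c^*$. Let $\bar\sigma_c$ be the average of $\sigma_{lc}$ over $\mathcal T$. For a small constant $\varepsilon_0$, put

$$\varepsilon=\varepsilon_0\sqrt{|\mathcal T|/p},\qquad\tilde\sigma_c=\bar\sigma_c(1+\varepsilon\mathbf 1\{c=c^*\}).$$

We claim that, uniformly over bounded $\vartheta\in\mathcal X$ and $\rho\in[0,1]$,

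$$\mathbb EY\le\tfrac12(\|\vartheta\|^2+\rho)+\Phi\Big(M^{\circ\top}\vartheta,\sqrt{t(\vartheta)^2+\rho\tilde\sigma}\Big)+o(1), \tag{16}$$

where squares and roots act entrywise. It suffices to treat deterministic sequences $(\vartheta,\rho)$.

Draw $x$ uniformly among the vectors that are supported on $\mathcal T$, have entries $\pm|\mathcal T|^{-1/2}$ there, and sum to zero on each bin. Given $x$, reweight each column $e_i$ of $E'$ in cell $c^*$ by a density proportional to $H(x^\top e_i/\sqrt{\bar\sigma_{c^*}})$, where

$$H(z)=\exp\Big(\frac{\varepsilon\min(z^2,A)}{2(1+\varepsilon)}\Big)$$

and $A$ is fixed. Let $\bar{\mathbb P}$ be the resulting mixture over $x$. We bound $Y$ under $\bar{\mathbb P}$ from both sides.

*Lower bound.* For independent draws $x,x'$, put $\Omega=x^\top\Sigma_{c^*}x'/\bar\sigma_{c^*}$. The function $H$ is even, at least one, bounded and Lipschitz. Its Gaussian variance is at most $C\varepsilon^2$. The bivariate central limit theorem holds uniformly in $x,x'$, so the Hermite expansion of $H$ gives

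$$\mathbb E\Big(\frac{d\bar{\mathbb P}}{d\mathbb P}\Big)^2\le\mathbb E_{x,x'}\big(1+C\varepsilon^2\Omega^2+o(1)\big)^n=e^{o(n)}.$$

The last step holds for small $\varepsilon_0$. Indeed, by Hoeffding's inequality for sampling without replacement, $\Omega$ is sub-Gaussian with variance proxy $C/|\mathcal T|$. Lemma A.2 and the Cauchy–Schwarz inequality now give $Y\ge\mathbb EY-o_P(1)$ under $\bar{\mathbb P}$.

*Upper bound.* Split each bin in $\mathcal T$ according to the sign of $x$. Apply the reweighted form of Lemma A.1 with the refined bins. It gives a matrix $E''$ with the original law, independent of $x$ and of the refined bin sums.

We have $\vartheta^\top\Sigma_cx=0$. Also, as $A\to\infty$, reweighting by $H$ turns $\mathcal N(0,1)$ into $\mathcal N(0,1+\varepsilon)$. We can therefore couple $E'^\top(\vartheta+\sqrt\rho\,x)$ to a Gaussian vector $g$, independent of $(E'',x)$, with variance $t_c(\vartheta)^2+\rho\tilde\sigma_c$ in cell $c$. The coupling error, divided by $\sqrt n$, vanishes as $n\to\infty$ and then $A\to\infty$.

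Take a minimizer $\psi'$ in $V(M^{\circ\top}\vartheta,g)$. It is independent of $x$, so its projection on the refined bin indicators is $o_P(1)$. Remove that projection and use $\vartheta+\sqrt\rho\,x+\psi'$ as a competitor in $Y$. By the concentration of $V$, this bounds $Y$ by the right side of Eq. (16), up to the coupling error. The claim follows.

Combining Eqs. (14) and (16), we have w.h.p., for all $\mathcal T$, $c^*$ and $\rho\in[0,1]$,

$$\varphi\big(\sqrt{t^2+\rho\tilde\sigma}\big)\ge\varphi(t)-\rho/2-C\delta. \tag{17}$$

**Step 5: construction of $\nu$.** Put $r=\delta^{1/8}$. We find $\nu\in[-C,C]^k$ such that the numbers $d_l=1+\sum_c\nu_c\sigma_{lc}$ satisfy

$$\|\operatorname{diag}(d)\theta-\hat Ma\|\le Cr,\qquad\#\{l:d_l\le\tau\}\le C(\tau+r)^2p\quad\text{for all }\tau\ge0. \tag{18}$$

Let $\chi(t')=C_1\|t'\|^2-\varphi(t')$. This function is convex and even in each coordinate. It is therefore nondecreasing in each coordinate on $\mathbb R_+^k$.

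*Case $\|\theta\|<r$.* If $h\ne0$, take $\theta'=\theta-rh/\|h\|$. Choose $\rho=Cr^2$ so that $t''=\sqrt{t^2+\rho\tilde\sigma}$ dominates $t(\theta')$ entrywise. Monotonicity of $\chi$ and Eq. (17) give

$$\varphi(t(\theta'))\ge\varphi(t'')-Cr^2\ge\varphi(t)-Cr^2.$$

Eq. (15) then yields $\|h\|\le Cr$. So $\nu=0$ satisfies Eq. (18).

*Case $\|\theta\|\ge r$.* Now every $t_c\ge r/C$. Put $\tilde h=2C_1\sum_c\Sigma_c\theta-h$. By Eq. (15), for $\theta'\in\mathcal X$ with $\|\theta'-\theta\|\le1$,

$$\chi(t(\theta'))-\tilde h^\top(\theta'-\theta)+C\|\theta'-\theta\|^2\ge\chi(t)-C\delta.$$

On this ball, $\chi(t(\theta'))=\max_{\omega\in[0,C]^k}\{\omega^\top t(\theta')-\chi^*(\omega)\}$, where $\chi^*$ is the convex conjugate. Each $t_c(\cdot)$ is convex. The minimax theorem therefore provides a single $\omega$ such that, on the whole ball,

$$\omega^\top t(\theta')-\chi^*(\omega)-\tilde h^\top(\theta'-\theta)+C\|\theta'-\theta\|^2\ge\chi(t)-C\delta. \tag{19}$$

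Set $\nu_c=2C_1-\omega_c/t_c$, which is at most $2C_1$. In Eq. (19), use

$$\omega^\top t-\chi^*(\omega)\le\chi(t),\qquad t_c(\theta')-t_c\le\frac{t_c(\theta')^2-t_c^2}{2t_c}.$$

This gives

$$\Big(h-\sum_c\nu_c\Sigma_c\theta\Big)^{\!\top}(\theta'-\theta)+\frac Cr\|\theta'-\theta\|^2\ge-C\delta.$$

Hence $\|h-\sum_c\nu_c\Sigma_c\theta\|\le C\sqrt{\delta/r}$. Since $\theta+h=M^\circ a$, the first part of Eq. (18) follows.

At $\theta'=\theta$, Eq. (19) says that $\omega$ is a $C\delta$-subgradient of $\chi$ at $t$. So for every $t'$,

$$\varphi(t')-\varphi(t)\le\tfrac12\sum_c\nu_c(t_c'^2-t_c^2)+\frac Cr\|t'-t\|^2+C\delta.$$

Take $t'=\sqrt{t^2+\rho\tilde\sigma}$ with $\rho=r^4$, so that $\|t'-t\|\le C\rho/r$. Comparison with Eq. (17) gives

$$1+\nu^\top\tilde\sigma\ge-Cr.$$

For $\tau\le1/2$, let $\mathcal T$ be the union of the bins on which $d_l\le\tau$. If it is nonempty, some cell $c^*$ has $\nu_{c^*}\bar\sigma_{c^*}\le-1/(2k)$. With this choice, $1+\nu^\top\tilde\sigma\le\tau-\varepsilon/(2k)$. Thus $\sqrt{|\mathcal T|/p}\le C(\tau+r)$. This proves the second part of Eq. (18), which is trivial for $\tau>1/2$.

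In particular some $d_l$ is positive. Together with $\nu_c\le2C_1$, this gives $\nu_c\ge-C$.

**Step 6: conclusion.** Since $\nu$ is bounded, Eq. (18) remains true when $d$ is computed from the original variances. Define $Q$ by Eq. (3) with floor $\sqrt r$. Integrating the tail bound in Eq. (18) gives $\operatorname{Tr}Q\le Cp$. The set $\mathcal T_0=\{l:d_l<\sqrt r\}$ has size at most $Crp$.

Let $x$ be a column of $M$ or $\hat M$. Use Eq. (18) outside $\mathcal T_0$ and Eq. (12) on it. We obtain

$$|x^\top\theta-x^\top Q\hat Ma|\le C\sqrt r+C\|x_{\mathcal T_0}\|\big(1+\|\hat M_{\mathcal T_0}\|/\sqrt r\big)\le Cr^{1/4}.$$

Also $|x^\top(\hat\beta-\theta)|\le C\delta$.

Now remove the conditioning on $\hat M$. Chebyshev's inequality and a finite net over $\nu$ give, uniformly in $\nu$,

$$M^\top Q\hat M=M^\top QM+o_P(1),\qquad\hat M^\top Q\hat M=M^\top QM+\operatorname{diag}\Big(\frac{\operatorname{Tr}Q\Sigma_c}{n_c}\Big)+o_P(1).$$

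Since $a_c=n_c\bar\alpha_c/n$, Eqs. (4) and (5) hold w.h.p. with error $C\delta^{1/32}$. Returning to the original $\Sigma_c$ and $\hat M$ costs $C\delta$. Letting $\delta=\delta_n$ tend to zero slowly completes the proof.## A.3. Proof of Theorem 4.4(b)

We derive Eqs. (4)–(6) together, with a single $\nu\ge0$.

**Removing a set of features.** Let $\mathcal T$ be a set of rows whose complement satisfies Eq. (11). Put

$$\tilde F(f)=\inf_b\{F(f+Z_{\mathcal T^c}^\top b)+\tfrac12\|b\|^2\}.$$

This function is convex and nonnegative, its gradient is $C/n$-Lipschitz, and $\tilde F(0)\le C$. Write

$$\tilde F(f)=\tilde F(0)-\alpha'^\top f/n+R(f),\qquad\alpha'=-n\nabla\tilde F(0).$$

Then $\|\alpha'\|\le C\sqrt n$, $R$ is convex, and $\|\nabla R(f)\|\le C\|f\|/n$. The optimal $\beta_{\mathcal T}$ minimizes

$$\tfrac12\|b\|^2-\xi^\top b+R(Z_{\mathcal T}^\top b),\qquad\xi=Z_{\mathcal T}\alpha'/n. \tag{20}$$

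Taking the inner product of the stationarity condition with $\beta_{\mathcal T}$ gives $\|\beta_{\mathcal T}\|\le\|\xi\|$. The optimal coefficients are $\alpha=-n\nabla\tilde F(Z_{\mathcal T}^\top\beta_{\mathcal T})$.

First let $\mathcal T$ be the exceptional set of Step 1. Given $\mathcal T$, the vector $\alpha'$ is independent of the rows in $\mathcal T$. Eq. (10) then gives $\|\beta_{\mathcal T}\|=o_P(1)$.

By Step 1 and strong convexity, we may now assume that $F$ is Lipschitz, that $Z=Z^b$, and that $\hat\beta$ is the exact minimizer. This changes $\hat\beta$ and $\hat\alpha/\sqrt n$ by at most $C\sqrt\delta$.

**Solving a small block.** Assign the rows independently and uniformly to $1/\varepsilon$ blocks, with $\varepsilon$ small in terms of $\delta$. Fix a block $\mathcal T$ and condition on the other rows. W.h.p.,

$$\|\xi\|\le C\sqrt\varepsilon,\qquad\|\xi\|_\infty=o(1),\qquad\|\hat\alpha-\alpha'\|\le C\sqrt{\varepsilon n}.$$

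Put $\bar R(b)=\mathbb E\,R(E_{\mathcal T}^\top b)$. We claim that w.h.p.

$$\sup_{\|b\|\le C\sqrt\varepsilon}|R(Z_{\mathcal T}^\top b)-\bar R(b)|\le C\varepsilon^{5/4}. \tag{21}$$

Removing the mean from $Z_{\mathcal T}$ costs at most $C\varepsilon^{3/2}$. For fixed $b$, the map $E_{\mathcal T}\mapsto R(E_{\mathcal T}^\top b)$ is convex. It is $C\varepsilon/\sqrt n$-Lipschitz in Frobenius norm on the convex set $\{\|E_{\mathcal T}\|\le C\sqrt n\}$, whose complement has exponentially small probability by (T1).

Apply Talagrand's inequality to a convex Lipschitz extension. A deviation of size $\varepsilon^{5/4}$ has probability at most $C\exp(-n\sqrt\varepsilon/C_\delta)$, where $C_\delta$ depends on $\delta$. An $\varepsilon^{3/2}$-net of the ball has $\exp(Cn\varepsilon\log(1/\varepsilon))$ points. A union bound proves Eq. (21).

By Jensen's inequality, $\bar R$ is minimized in each coordinate at zero. So if $R(Z_{\mathcal T}^\top b)$ is replaced by $\bar R(b)$ in Eq. (20), the minimizer lies in the box $\{|b_l|\le|\xi_l|\}$. On that box, the central limit theorem in $W_2$ gives, uniformly,

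$$\bar R(b)=R_0(t(b))+o(1),\qquad R_0(t)=\mathbb E\,R\Big(\sum_ct_cg_c\Big).$$

The function $R_0$ is convex and even in each coordinate, and its gradient is $C$-Lipschitz. Hence $\partial_cR_0(t)=\nu_ct_c$ for some $\nu_c\in[0,C]$ depending on $t$. The minimizer of $\frac12\|b\|^2-\xi^\top b+R_0(t(b))$ therefore has the form $Q\xi$, where $Q=(I+\sum_c\nu_c\Sigma_c)^{-1}$ is restricted to $\mathcal T$. It lies in the same box. Strong convexity and Eq. (21) give, w.h.p.,

$$\|\hat\beta_{\mathcal T}-Q\xi\|\le C\varepsilon^{5/8}. \tag{22}$$

**From one block to all features.** Eq. (22) holds for every block, and $\varepsilon$ is arbitrary. Thus $\|\hat\beta\|_\infty=o_P(1)$.

The blocks are independent of the data. Hence each of the sums

$$\sum_lM_{lc}\hat\beta_l,\qquad\sum_l\hat M_{lc}\hat\beta_l,\qquad\sum_l\sigma_{lc}\hat\beta_l^2$$

equals $1/\varepsilon$ times its restriction to the first block, up to $o_P(1)$. We use the $\nu$ of that block. Substituting Eq. (22) costs at most $C\varepsilon^{1/8}$.

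Put $a'=J^\top\alpha'/n$. Given the other rows, the rows of the block are independent, and

$$\mathbb E\,\xi_l=(Ma')_l,\qquad\operatorname{Cov}(\hat M_{lc},\xi_l)=\frac{\sigma_{lc}\bar\alpha'_c}{n},\qquad\operatorname{Var}\xi_l=\frac1{n^2}\sum_i\sigma_{lc_i}\alpha_i'^2.$$

Apply Chebyshev's inequality to these rows, and then to the random choice of the block. Finite nets make both steps uniform in the bounded parameters $\nu$, $a'$ and $\frac1n\sum_{c_i=c}\alpha_i'^2$. Finally, replace $\alpha'$ by $\hat\alpha$.

This gives Eqs. (4) and (5), and $\hat\beta^\top\Sigma_c\hat\beta=v_c$, each with error at most $C(\varepsilon^{1/8}+\sqrt\delta)$ in the original model. Let both parameters tend to zero slowly. Since $\|\hat\beta\|_\infty=o_P(1)$, Lyapunov's theorem applied to $\hat\beta^\top e$ gives the Gaussian limit.

## A.4. Proof of Corollary 5.1

Suppose that $F$ is invariant along a vector $w$ with $\|w\|\le\sqrt n$. By Eq. (11), we can shift the scores by $tw$ while changing the ridge term by $t\,w^\top\hat\alpha/n+O(t^2)$. Near-optimality then implies

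$$w^\top\hat\alpha/n=o_P(1). \tag{23}$$

With $w=\mathbf 1$, this gives $\sum_sA_s=o_P(1)$.

Put $\bar m=\sum_sA_sm_s$. Since $\mu^\top Qm_s=0$, Eq. (4) gives

$$\eta_{ys}-\eta_{ys'}=(m_s-m_{s'})^\top Q\bar m+o_P(1).$$

The upper bound in Eq. (7) follows from $|m_s^\top Qm_{s'}|\le C\operatorname{Tr}Q/n\le C$.

For the lower bound, multiply by $A_s$ and sum over $s$. The right side becomes $\bar m^\top Q\bar m+o_P(1)$. This is at least $\sum_sA_s^2/C-o_P(1)$, because $Q\succeq I/C$.

If the noise law does not depend on $s$, the score laws of the groups are translates of one another. Their Wasserstein distance is then the mean gap. The last statement follows from Theorem 4.4(b).

## A.5. Proof of Theorem 5.2

All equalities involving the estimator hold up to $o_P(1)$. Put $\pi_s=\widehat P(s)$, $p_s=\widehat P(y=1|s)$ and $d_s=\bar\alpha_{1s}-\bar\alpha_{0s}$. Then

$$\bar\alpha_{ys}=A_s/\pi_s+(y-p_s)d_s,\qquad A_0=-A_1.$$

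Let $\xi=\mu^\top Q\mu$, $\zeta=(m_1-m_0)^\top Q(m_1-m_0)$ and $\rho_s=\pi_sp_s(1-p_s)$. These numbers and the $\kappa_s$ lie in $[1/C,C]$ w.h.p. By Eq. (4),

$$D=\zeta A_1,\qquad\Gamma=\xi(\gamma A_1+\rho_0d_0+\rho_1d_1).$$

Define $\Delta(x)=(1-x)\Delta_0+x\Delta_1$ and $\Lambda=1+(\kappa_0/\pi_0+\kappa_1/\pi_1)/\zeta$. Eq. (5) gives

$$\Delta(x)=\Lambda D+\kappa_1d_1(x-p_1)-\kappa_0d_0(x-p_0).$$

Evaluating at $x=p_{1-s}$ yields $\gamma\kappa_sd_s=\Lambda D-\Delta(p_{1-s})$. Substituting into the formula for $\Gamma$,

$$\Big(\frac{\gamma^2}{\zeta}+\Lambda\sum_s\frac{\rho_s}{\kappa_s}\Big)D=\sum_s\frac{\rho_s}{\kappa_s}\Delta(p_{1-s})+\frac{\gamma\Gamma}{\xi}.$$

The $p_s$ are bounded away from $0$ and $1$, so this is Eq. (8).

## A.6. Proof of Theorem 6.1

After minimizing over the $b_s$, the function $F$ is invariant along every group indicator. Eq. (23) gives $A_s=o_P(1)$, and Corollary 5.1 applies.

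For the logistic loss, let $r_i=(2y_i-1)(\hat\beta^\top z_i+\hat b_{s_i})$. Stationarity gives $\lambda\hat\alpha_i=(2y_i-1)/(1+e^{r_i})$ and $\sum_i\hat\alpha_i=0$. By Eq. (4),

$$\Gamma=\mu^\top Q\mu\cdot\frac1{2n}\sum_i|\hat\alpha_i|+o_P(1).$$

Fix a group $s$. The averages of $r_i$ over its two cells add up to $\bar f_{1s}-\bar f_{0s}$, which is at most $C$ w.h.p. The negative parts of the $r_i$ have bounded average, because the training loss is bounded. So in one of the two cells the positive parts have bounded average too.

By Markov's inequality, at least half of that cell has $r_i\le C$, and hence $|\hat\alpha_i|\ge1/C$. Since $\mu^\top Q\mu\ge1/C$, we conclude that $\Gamma\ge1/C$ w.h.p.
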